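# THE EXACT THRESHOLD FOR VARIABLE SELECTION BY CROSS-VALIDATION IN NONPARAMETRIC REGRESSION

Claude

*Autonomous unpublished manuscript*

A regression function depends on $s$ out of $p$ continuous covariates. The covariates and the bandwidth of a kernel estimate are chosen by leave-one-out cross-validation, over all subsets of size $o(\log n)$ and all bandwidths. We prove that the selection is consistent and efficient for $\log p$ up to a constant multiple of $n^{(s+1)/(s+1+\beta)}$, where $\beta\in\{3,4\}$ is the order of the integrated squared bias. For normal errors we find the critical constant. Below it the true subset is selected with probability tending to one. Above it, under an independence condition when $\beta=4$, that probability tends to zero.

*AMS subject classifications.* Primary 62G08; secondary 62G20, 60F10.

*Key words and phrases.* Cross-validation, kernel estimate, large deviations, subset selection.

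## 1. Introduction.

This paper asks how many irrelevant covariates leave-one-out cross-validation (CV) can discard in kernel regression. The starting point is the theorem of Zhang [20] that CV, although inconsistent in linear regression, identifies the true model in nonparametric regression with continuous covariates. In that theorem the covariates come in a known order, and only their number $d$ is chosen. The search is confined to $d^2=o(\log n)$ and to bandwidths of exact order $n^{-1/(d+4)}$. Zhang conjectured that the result extends to selection among all subsets.

For a fixed number of candidates, subset versions were obtained by Vieu [17] and by Yao and Tong [19]. Tschernig and Yang [16] studied the overfitting probability of a related criterion. Hall, Li and Racine [11] and Conn and Li [4] showed that CV can smooth out irrelevant directions, and Manage, Wang and Wells [13] proved consistency for a penalized leave-one-out criterion. These results also keep the dimension fixed. Yang [18] treated the comparison of given procedures by data splitting.

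When the number $p$ of candidates grows quickly with $n$, the consistency results known to us concern other rules. These include marginal screening (Feng, Wu and Stefanski [6]), sequential search with a stopping threshold (Ferraty and Hall [7]) and thresholding of Fourier coefficients (Comminges and Dalalyan [3]). Ng [14] argued from upper bounds that an exhaustive search eventually overfits the validation data. We know of no result that locates the point where this happens in kernel regression.

We shall locate it exactly. Zhang's conclusion survives an all-subsets search among exponentially many dependent covariates, with no restriction on the bandwidth. For normal errors it breaks down at
$$\log p\sim\kappa\, n^{(s+1)/(s+1+\beta)},$$
where $\kappa$ is given by (2.3). The reason is that a model with one superfluous covariate has about $L=n^{(s+1)/(s+1+\beta)}$ effective parameters. It defeats the true model only through a large deviation, of probability roughly $e^{-\kappa L}$, and there are about $p$ such models.

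To fix the setting, let $(X_i,Y_i)$, $1\le i\le n$, be iid copies of $(X,Y)$, where $X=(X(1),\dots,X(p))\in[0,1]^p$ and
$$Y=m(X_S)+\varepsilon,\qquad |S|=s<p=p_n .$$
Here $x_T$ is the subvector of $x$ indexed by $T$, and we write $m(x)$ for $m(x_S)$. For a univariate kernel $k$ put
$$K_{T,h}(x,y)=\prod_{j\in T}k\Big(\frac{x(j)-y(j)}h\Big),\qquad N_i=1+\sum_{l\ne i}K_{T,h}(X_i,X_l).$$
Let $W=W(T,h)$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $W_{il}=K_{T,h}(X_i,X_l)/N_i$. Then $\sum_lW_{il}Y_l$ is the leave-one-out Nadaraya–Watson estimate at $X_i$, with the denominator used in [20]. The CV criterion is
$$\hat\Delta_n(T,h)=\frac1n\sum_{i=1}^n\Big(Y_i-\sum_lW_{il}Y_l\Big)^2 .$$

Section 2 gives the consistency theorem and the threshold. Section 3 treats efficiency and gives examples, and Section 4 comments on the scope of the results. The longer proofs are collected in the Appendix.

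## 2. Consistency of cross-validation and its limit.

We always write $d=|T|$, $r=s+1$ and, for $j\notin S$, $S_j=S\cup\{j\}$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n,p,T$ or $h$. The Euclidean and operator norms are written $\|\cdot\|$ and the Frobenius norm $\|\cdot\|_F$. "With high probability" means with probability tending to one.

Fix $A>1$, and let $q=q_n$ satisfy $r\le q=o(\log n)$. Our assumptions are these.

(A) $\mathbf E(\varepsilon|X)=0$, $\mathbf E(\varepsilon^2|X)\ge1/A$ and $\mathbf E(e^{\varepsilon^2/A}|X)\le2$.

(B) For $d\le q+s$, $X_T$ has a $C^2$ density $f_T\ge A^{-d}$ on $[0,1]^T$. This density and its partial derivatives of the first two orders are bounded in absolute value by $A^d$.

(C) The number $s\ge1$ and the functions $m$ and $f_S$ do not change with $n$. The function $m$ is $C^2$ on $[0,1]^s$ and depends on each of its arguments.

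(D) $k$ is an even Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$, and $k(0)>0$.

The integrated squared bias of the true model is asymptotic to $Bh^\beta$, where $\beta$ and $B$ are defined as follows. Put $\mu_2=\int z^2k(z)\,dz$ and
$$\rho(t)=\int_t^\infty zk(z)\,dz\Big/\int_{-t}^\infty k(z)\,dz,\qquad t\ge0 .$$
If the normal derivative $\partial_\nu m$ does not vanish identically on the boundary of the cube, set
$$\beta=3,\qquad B=\int_0^1\rho^2(t)\,dt\int_{\partial[0,1]^s}(\partial_\nu m)^2f_S .$$
Otherwise set
$$\beta=4,\qquad B=\mu_2^2\int\Big(\tfrac12\operatorname{tr}m''+\frac{\langle\nabla m,\nabla f_S\rangle}{f_S}\Big)^2f_S .$$
In the second case the bracket equals $\operatorname{div}(f_S^2\nabla m)/(2f_S^2)$. If it vanished, integration by parts would give $\int f_S^2\|\nabla m\|^2=0$. So $B>0$ in both cases. Define
$$h_n=n^{-1/(r+\beta)},\qquad L=n^{r/(r+\beta)}=nh_n^\beta=h_n^{-r}.$$

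Let $\mathbf X$ be the design, and let $\mathbf m$ and $\boldsymbol\varepsilon$ be the vectors with entries $m(X_i)$ and $\varepsilon_i$. Put $u=(I-W)\mathbf m$ and $M=(I-W)^\top(I-W)-I$. As in Li [12], we subtract from the criterion a term common to all models:
$$Q(T,h)=n\hat\Delta_n(T,h)-\|\boldsymbol\varepsilon\|^2=\|u\|^2+2\langle(I-W)^\top u,\boldsymbol\varepsilon\rangle+\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon. \tag{2.1}$$
Since $W$ has zero diagonal,
$$R(T,h)=\mathbf E[Q(T,h)|\mathbf X]=\|u\|^2+\sum_{i,l}W_{il}^2\,\mathbf E(\varepsilon_l^2|X_l)$$
is the sum of the conditional mean squared errors of the $n$ leave-one-out estimates. In the next two lemmas, $1\le|T|\le q$ and $0<h\le\infty$.

**LEMMA 1.** *Assume* (A)–(D) *and $\log p=O(L)$. Then $\min_hR(S,h)=O_p(n^{s/(s+\beta)})$. There are constants $c_1,\delta>0$ such that, with high probability, for all $T$, $j$, $h$ and $t$:*

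(i) *$R(T,h)\ge n^\delta L$ if $T\not\supset S$ or $|T|>r$;*

(ii) *$R(S_j,th_n)\ge c_1L\min\{t^\beta+t^{-r},n^\delta\}$;*

(iii) *$R(S,h)\ge n^\delta$.*

**LEMMA 2.** *Under the same assumptions, $Q(T,h)/R(T,h)\to1$ in probability, uniformly over $h$ and over all $T$ other than the sets $S_j$. There is a constant $C_0$ such that, with high probability, $Q(S_j,h)\ge R(S_j,h)/2$ for all $j,h$ with $R(S_j,h)\ge C_0\log(np)$.*

Both lemmas are proved in the Appendix.

**THE SELECTION RULE.** Let $(\hat T,\hat h)$ be any minimizer of $\hat\Delta_n(T,h)$ over $1\le|T|\le q$ and $0<h\le\infty$.

**THEOREM 1.** *Assume* (A)–(D)*. If $\log p=O(L)$, then with high probability $\hat T\supset S$ and $|\hat T|\le s+1$. There is a constant $c_0>0$ such that $\log p\le c_0L$ implies $\mathbf P(\hat T=S)\to1$.*

PROOF. The lemmas give $\min_hQ(S,h)=o_p(L)$. They also show that, with high probability, $Q(T,h)\ge n^\delta L/2$ for all the pairs in Lemma 1(i). This is the first claim. If $c_0<c_1/C_0$, they further give $Q(S_j,h)\ge c_1L/2$ for all $j$ and $h$, which is the second. □

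To find the best constant we add an assumption.

(E) $\varepsilon$ is $N(0,\sigma^2)$, with $\sigma$ fixed, and is independent of $X$.

For $\omega\in\mathbb R^r$ let $w(\omega)=\prod_{j=1}^r\int k(z)e^{-2\pi i\omega_jz}dz$. This function is real and square integrable, and $|w|\le1$. Define
$$\Psi(\lambda)=\frac12\int_{\mathbb R^r}\big[\log(1-2\lambda w+\lambda w^2)+2\lambda w\big]\,d\omega,\qquad0\le\lambda<1 .$$

**LEMMA 3.** *The equation*
$$r\Psi(\lambda)+\beta\lambda\Psi'(\lambda)=0 \tag{2.2}$$
*has a unique root $\lambda_*$ in $(0,1)$. It satisfies $\Psi(\lambda_*)>0$ and $\lambda_*<1/2$.*

PROOF. The function $\Psi$ is smooth and strictly concave, with $\Psi(0)=0$ and $\Psi'(0)=\frac12\int w^2>0$. Hence $r\Psi(\lambda)/\lambda+\beta\Psi'(\lambda)$ is strictly decreasing and positive near $0$. Since $\Psi(\lambda)/\lambda>\Psi'(\lambda)$, $\Psi$ is positive at a root. It remains to show that the left side of (2.2) is negative at $1/2$.

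The derivative of $\log(1-x+x^2/2)+x$ is $x^2/(1+(1-x)^2)\le x^2$, so $2\Psi(1/2)\le\frac13\int|w|^3$. Also
$$2\Psi'(1/2)=\int\Big[\frac{w^4}{1+(1-w)^2}-w^2\Big]\le\int(w^4-w^2).$$
The Babenko–Beckner inequality [1] states that $\|\hat K\|_4^4\le(16/27)^{r/2}\|K\|_{4/3}^4$ for functions on $\mathbb R^r$. For a probability density, Hölder's inequality gives $\|K\|_{4/3}^4\le\|K\|_2^2$. So, with $\alpha=\frac14\log(27/16)>0.13$, we have $\int w^4\le e^{-2\alpha r}\int w^2$. By Cauchy–Schwarz, $\int|w|^3\le e^{-\alpha r}\int w^2$. Therefore
$$2r\Psi(1/2)+\beta\Psi'(1/2)\le e^{-\alpha r}\big(r/3-\beta\sinh(\alpha r)\big)\int w^2<0,$$
because $\beta\alpha>1/3$. □

The critical constant is
$$\kappa=\min_{t>0}\Big\{\frac{\lambda_*Bt^\beta}{2\sigma^2}+\frac{\Psi(\lambda_*)}{t^{r}}\Big\}=(r+\beta)\Big(\frac{\lambda_*B}{2r\sigma^2}\Big)^{r/(r+\beta)}\Big(\frac{\Psi(\lambda_*)}\beta\Big)^{\beta/(r+\beta)}. \tag{2.3}$$
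The following is our main result.

**THEOREM 2.** *Assume* (A)–(E).

(i) *If $\limsup(\log p)/L<\kappa$, then $\mathbf P(\hat T=S)\to1$.*

(ii) *Suppose that $\beta=3$, or that each $X(j)$, $j\notin S$, is independent of $X_S$. If $\liminf(\log p)/L>\kappa$, then $\mathbf P(\hat T=S)\to0$.*

PROOF. The proof is given in the Appendix. □

The irrelevant covariates need not be independent of one another. For $\beta=3$, the threshold is the same for every design that satisfies (B) and has the given marginal $f_S$. For $\beta=4$, it is the exact worst-case threshold over those designs.

## 3. Some consequences.

Efficiency is lost at the same point as consistency, and the loss is a power of $n$.

**THEOREM 3.** *Let $R_*=\min_{T,h}R(T,h)$. Under the consistency condition of Theorem 1 or of Theorem 2*(i)*, $R_*/R(\hat T,\hat h)\to1$ in probability. Under the conditions of Theorem 2*(ii) *with $\log p=O(L)$, the set $\hat T$ consists, with high probability, of $S$ and exactly one other covariate, and*
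$$R_*/R(\hat T,\hat h)=O_p\big(n^{-\beta/((s+\beta)(s+\beta+1))}\big).$$

PROOF. By Lemma 1, $R_*=\min_hR(S,h)$ with high probability. On the event $\hat T=S$, Lemma 2 gives
$$R(S,\hat h)=(1+o_p(1))\min_hQ(S,h)=(1+o_p(1))R_*.$$
In the second situation, Theorems 1 and 2 show that with high probability $\hat T$ is one of the sets $S_j$. Then $R(\hat T,\hat h)\ge c_1L$, whereas $R_*=O_p(n^{s/(s+\beta)})$. □

EXAMPLE 1. Let the covariates be conditionally independent given a latent variable. Suppose the conditional densities are uniformly bounded away from zero and uniformly bounded in $C^2$. Then $f_T$ is a mixture of products of $d$ such densities, and (B) holds for every $p$.

EXAMPLE 2. Let $X$ be uniform and $s=1$. If $m(x)=x$, then $\beta=3$, $B=2\int_0^1\rho^2$, and CV breaks down at $\log p\sim\kappa n^{2/5}$. If $m(x)=\cos\pi x$, then $\beta=4$, $B=\mu_2^2\pi^4/8$, and it breaks down at $\log p\sim\kappa n^{1/3}$.

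## 4. Discussion.

Compared with [20], Theorem 1 removes the ordering of the covariates and the bandwidth window. It raises the admissible model size from $o(\sqrt{\log n})$ to $o(\log n)$, and it allows heteroscedastic errors and exponentially many candidates. Theorem 2 shows that the order of $\log p$ cannot be improved.

The two settings differ in some other respects. We use product kernels and keep $s$ finite, so the case of infinitely many relevant covariates in [20] is not covered. Condition (B) corresponds to the density conditions of [20], but it is imposed on the whole cube, and no weight function trims the boundary. This is why the exponent $\beta=3$ can occur. We have not determined the critical constant for nonnormal errors, or the behavior when $(\log p)/L\to\kappa$.

The threshold is a property of CV and not a limit on all methods. For fixed $s$, Comminges and Dalalyan [3] recover $S$ with $\log p$ of order $n$, using a rule that is given constants describing the signal and the noise. CV uses no such information, and Theorem 2 says how far it can go.

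## APPENDIX

We use the inequalities of Hoeffding, Bernstein and McDiarmid, and the concentration of Lipschitz functions of a normal vector (see [2]). We also use the Hanson–Wright inequality [15]. Under (A), for $M$ depending only on $\mathbf X$, it reads
$$\mathbf P\big(|\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon-\mathbf E[\boldsymbol\varepsilon^\top M\boldsymbol\varepsilon|\mathbf X]|>x\,\big|\,\mathbf X\big)\le2\exp\big(-c\min\{x^2/\|M\|_F^2,\ x/\|M\|\}\big).$$

Note that $C^d=n^{o(1)}$ uniformly in $d\le q+s$. Cubes and distances refer to the coordinates in $T$ and to the maximum norm. The law of $X$ is $P$, and its empirical version is $P_n$. Fix $z_0\in(0,1)$ such that $k\ge k(0)/2$ on $[-z_0,z_0]$.

Put $\bar h=\min(h,1)$. Let $\theta=\bar h$ if $T\supset S$, and $\theta=1$ otherwise. Then $|m(x)-m(y)|\le C\theta$ whenever $K_{T,h}(x,y)\ne0$. Define
$$F(x)=\mathbf EK_{T,h}(x,X),\qquad b(x)=b_{T,h}(x)=\frac{\mathbf E[K_{T,h}(x,X)(m(x)-m(X))]}{F(x)} .$$
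We have $c^d\bar h^d\le F\le C^d\bar h^d$ and $|b|\le C\theta$. For $h\le1/2$ let
$$a_h(x)=\begin{cases}-h\sum_{j\in S}\partial_jm(x)\big[\rho(x(j)/h)-\rho((1-x(j))/h)\big],&\beta=3,\\[3pt] -h^2\mu_2\big(\tfrac12\operatorname{tr}m''+\langle\nabla m,\nabla f_S\rangle/f_S\big)(x),&\beta=4.\end{cases}$$
Thus $|a_h|\le Ch^{\beta-2}$. Let $v$ be the vector with entries $a_h(X_i)$. It does not depend on $T$.

**LEMMA A.1.** *For every cube $V$ of side at most $z_0\bar h$,*
$$\sum_{i:X_i\in V}\Big(N_i^{-1}+\sum_lW_{il}^2\Big)\le C^d .$$
*Consequently $\sum_iN_i^{-1}+\|W\|_F^2\le C^d\bar h^{-d}$. The column sums of $W$ and the norm $\|W\|$ are at most $C^d$.*

PROOF. This is the usual covering argument for kernel estimates (see [10]). If $V$ contains $n_V$ observations, each of them has $N_i\ge c^dn_V$. Row sums are at most one, so $\sum_lW_{il}^2\le\max_lW_{il}\le C^d/N_i$. The nonzero entries of a column come from at most $C^d$ such cubes. Finally, $\|W\|^2$ is at most the largest row sum times the largest column sum. □

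**LEMMA A.2.** *For all $T$ and $h$, $\mathbf E|b(X)|\ge c^d\theta^2$. As $h\to0$, uniformly in $T\supset S$,*
$$\mathbf Ea_h^2=(B+o(1))h^\beta,\qquad\mathbf E[a_hb_{T,h}]=(B+o(1)+O(C^dh))h^\beta .$$
*Moreover $\mathbf E(b_{T,h}-a_h)^2=o(h^\beta)$ for $T=S$. Under either alternative of Theorem 2*(ii)*, the same holds uniformly for $T=S_j$.*

PROOF. Suppose $j\in S\setminus T$. Then $b-m$ does not depend on $x(j)$. Hence $\int|b|\ge\frac12\int|m(x)-m(x')|$, where $x'$ is $x$ with its $j$th coordinate replaced by a new integration variable. The right side is a positive constant, so (B) gives $\mathbf E|b|\ge c^d$.

Suppose $T\supset S$, and let $X'$ be an independent copy of $X$. By symmetry,
$$\mathbf E[mFb]=\tfrac12\mathbf E\big[K_{T,h}(X,X')(m(X)-m(X'))^2\big]\ge c^d\bar h^{d+2}.$$
For the inequality, restrict to pairs within distance $z_0\bar h$ and use $\nabla m\not\equiv0$. Since $|mF|\le C^d\bar h^d$, the first claim follows.

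Now let $T\supset S$ and $h\le1/2$. Substitute $x+hz$ for $X$ in the definition of $b$. The ratio $f_T(x+hz)/f_T(x)$ is $1+O(C^dh)$ and is at least $c^d$. Therefore
$$b(x)=-h\sum_{j\in S}\partial_jm(x)\big[\rho(x(j)/h)-\rho((1-x(j))/h)\big]+O(C^dh^2). \tag{A.1}$$
If $\beta=3$, the leading term is $a_h$. It is supported within distance $h$ of the faces of $[0,1]^s$, and two such layers overlap in volume $O(h^2)$. So $\mathbf E|a_h|=O(h^2)$ and $\mathbf Ea_h^2=Bh^3+O(h^4)$, and all the claims follow.

If $\beta=4$, then $\mathbf Ea_h^2=Bh^4$. Also (A.1) gives $|b|\le C^dh^2$, because $\partial_jm$ vanishes on the faces $x(j)\in\{0,1\}$. Let $a_{T,h}$ be $a_h$ with $f_T$ in place of $f_S$. At distance at least $h$ from the boundary of $[0,1]^T$, one more term in the Taylor expansions gives
$$b=a_{T,h}+o(h^2)+O(C^dh^3).$$
The remaining points have probability at most $C^dh$. Differentiating $f_S=\int f_T\,dx_{T\setminus S}$ shows that $\mathbf E[a_{T,h}|X_S]=a_h$. This proves the formula for $\mathbf E[a_hb]$ and the claim for $T=S$. Lastly, $b_{S_j,h}=b_{S,h}$ when $X(j)$ is independent of $X_S$. □

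Call $(T,h)$ *regular* if $\bar h^{-d}\le Lh_n^{-1/2}$, and put $e_n=h_n^{6/5}$. Among exponentially many subsets, the design can be atypical in a few neighborhoods. We therefore control it only on average, by the $L^1$ method of Devroye [5].

**LEMMA A.3.** *Let $\log p=O(L)$. With high probability, for all regular pairs:*

(a) *$n^{-1}\sum_i\min\{1,|N_i/(nF(X_i))-1|\}\le e_n$;*

(b) *$n^{-1}\sum_i|u_i-b(X_i)|\le\theta e_n+e_n^2$;*

(c) *$|(P_n-P)\phi|\le e_n$ for $\phi=|b|/\theta$ and, if $h\le1/2$, for $\phi=a_hb/(\theta h^{\beta-2})$ and $\phi=a_h^2/h^{\beta-1}$.*

*Also, if $T\supset S$, $d\le r$ and $n^{-1/d}\le h\le1/2$, then*
$$\mathbf E\sum_i(u_i-b(X_i))^2\le Ch^{-d}\big(h^2+(nh^d)^{-1}\big). \tag{A.2}$$

PROOF. Put $\zeta=(Lh_n^{-1/2}\log n/n)^{1/2}\le h_n^{5/4}\sqrt{\log n}$. Then $C^d\zeta=o(e_n)$ and $q\log(np)=o(n\zeta^2)$. For regular pairs $1/h\le n$, and the quantities in (a)–(c) are Lipschitz in $1/h$ with constant $n^C$. So it suffices to treat $n^C$ bandwidths for each $T$. We prove the bounds for one pair, with $C^d\zeta$ in place of $e_n$ and failure probability $O(e^{-n\zeta^2})$. For (c) this is Hoeffding's inequality, since $|\phi|\le C$.

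Write $K=K_{T,h}$. Divide $[0,1]^T$ into $\lceil1/\bar h\rceil^d$ equal cubes $V$. Let $Z_V$ be the supremum of $|(P_n-P)\phi|$ over the functions
$$\phi=1_V,\qquad\phi=K(x,\cdot),\qquad\phi=\theta^{-1}K(x,\cdot)(m(x)-m(\cdot)),\qquad x_T\in V .$$
These are bounded by $C^d$ and vanish at distance more than $\bar h$ from $V$. They have a uniform $n^{-1}$-net of size $n^{Cd}$. Bernstein's inequality gives
$$\mathbf EZ_V\le C^d\big[(\bar h^d\log n/n)^{1/2}+\log n/n\big],$$
so $\mathbf E\sum_VZ_V\le C^d\zeta$. Replacing one observation changes $\sum_VZ_V$ by at most $C^d/n$. By McDiarmid's inequality, $\sum_VZ_V\le C^d\zeta$ with probability at least $1-e^{-n\zeta^2}$.

Write $u_i=\tilde u_i+m(X_i)/N_i$. Then $N_i\tilde u_i=\sum_lK(X_i,X_l)(m(X_i)-m(X_l))$ and $|\tilde u_i|\le C\theta$. With $F$ and $b$ evaluated at $X_i$,
$$nF(\tilde u_i-b)=(N_i\tilde u_i-nFb)-(N_i-nF)\tilde u_i. \tag{A.3}$$
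For $X_i\in V$ we have $|N_i-nF|\le nZ_V+C^d$ and $|N_i\tilde u_i-nFb|\le\theta nZ_V$. So both the summand in (a) and $|\tilde u_i-b|/\theta$ are at most
$$C^d\min\{1,\ \bar h^{-d}(Z_V+1/n)\}.$$
Since $P_n(V)\le C^d\bar h^d+Z_V$, the average of this bound over $i$ is at most $C^d\sum_V(Z_V+1/n)\le C^d\zeta$. Lemma A.1 gives $n^{-1}\sum_iN_i^{-1}\le C^d\zeta^2$. This proves (a) and (b).

For (A.2), condition on $X_i$. Each term on the right of (A.3) has second moment at most $Cnh^{d+2}$, so $\mathbf E(\tilde u_i-b)^2\le Ch^2/(nh^d)$. Moreover $N_i\ge c(1+\xi)$, where $\xi$ is binomial with parameters $n-1$ and $\pi\ge ch^d$. Since $\mathbf E(1+\xi)^{-2}\le2/(n\pi)^2$, (A.2) follows. □

**PROOF OF LEMMA 1.** For $h=n^{-1/(s+\beta)}$, Lemmas A.1 and A.2 and (A.2) give $\mathbf ER(S,h)\le C(nh^\beta+h^{-s})$. This is the first claim. For the others, work on the event of Lemma A.3 intersected with $\{\|\mathbf m\|^2\ge cn\}$.

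Let $n_i$ be the number of nonzero entries in row $i$ of $W(T,h)$. Applying Cauchy–Schwarz to $m(X_i)=u_i+\sum_lW_{il}m(X_l)$ gives
$$m(X_i)^2\le C(1+n_i)\Big(u_i^2+\sum_lW_{il}^2\Big).$$
Put $h'=z_0^{-1}\max\{h,(Lh_n^{-1/2})^{-1/d}\}$. The pair $(T,h')$ is regular, and $1+n_i$ is at most $C^d$ times the value of $N_i$ for that pair. By (a), $1+n_i\le C^dn\min(h',1)^d$ for all but $ne_n$ indices. Summing over the remaining indices yields, for every pair,
$$R(T,h)\ge c^d\min\{\bar h^{-d},\ Lh_n^{-1/2}\}. \tag{A.4}$$

Next let $(T,h)$ be regular with $\theta\ge h_n^{1/2}$. By (b), (c) and Lemma A.2, $n^{-1}\sum|u_i|\ge c^d\theta^2-3\theta e_n\ge c^d\theta^2/2$. Hence
$$R(T,h)\ge c^dnh_n^2\ge c^dL/h_n. \tag{A.5}$$

Finally fix $t_0>1$, and let $(T,h)$ be regular with $T\supset S$ and $h_n/t_0\le h\le h_n^{1/2}$. Then $e_n=o(h)$ and $C^dh=o(1)$. So (b), (c) and Lemma A.2 give, uniformly,
$$\langle u,v\rangle=(B+o(1))nh^\beta,\qquad\|v\|^2=(B+o(1))nh^\beta. \tag{A.6}$$
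By Cauchy–Schwarz,
$$R(T,h)\ge(B+o(1))nh^\beta. \tag{A.7}$$

Claim (i) follows from (A.4) for pairs that are not regular, and from (A.5) for regular pairs with $\theta\ge h_n^{1/2}$. In the remaining case $T\supset S$ and $d\ge r+1$. Regularity then forces $h\ge h_n^{1-1/(2r+2)}$, and (A.7) applies. For (ii) and (iii), use (A.4) when $h\le h_n$, and (A.5) or (A.7) when $h\ge h_n$. □

**PROOF OF LEMMA 2.** Condition on a design for which (i)–(iii) of Lemma 1 hold. By Lemma A.1, $\|M\|\le C^d$ and $\|(I-W)^\top u\|^2+\|M\|_F^2\le C^dR$. Apply the sub-Gaussian tail bound and the Hanson–Wright inequality to (2.1). For each pair and $0<\eta<1$,
$$\mathbf P(|Q-R|>\eta R\,|\,\mathbf X)\le4\exp(-c^d\eta^2R). \tag{A.8}$$

Each $K_{T,h}(X_i,X_l)$ has total variation at most $C^d$ as a function of $h\in(0,\infty]$. Since $N_i\ge1$, the curve $h\mapsto W(T,h)$ has length at most $C^dn^2$ in Frobenius norm. It therefore has an $n^{-3}$-net of at most $n^6$ points, depending only on $\mathbf X$. The event $\|\boldsymbol\varepsilon\|^2\le An$ has probability at least $1-(2/e)^n$. On this event, moving to the nearest net point changes $Q$ and $R$ by $o(1)$, uniformly.

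It remains to sum (A.8) over the nets. For the sets in Lemma 1(i), the sum tends to zero because $q\log(np)=o(c^qn^\delta L)$. For $T=S$, use Lemma 1(iii). For the sets $S_j$, take $\eta=1/4$ and $C_0$ large. □

From now on, a subscript $j$ refers to $T=S_j$. The next lemma is a limit theorem of Szegő type, proved by the method of moments (see [9]).

**LEMMA A.4.** *Let $\log p=O(L)$ and fix $t_0>1$. On design events of probability tending to one, the following hold uniformly in distinct $j,j'\notin S$ and in $h\in[h_n/t_0,t_0h_n]$. There is a vector $v'$, not depending on $j$, such that*
$$\|W_j^\top v-v'\|^2=o(L). \tag{A.9}$$
*For each $\lambda\in(0,1/2)$,*
$$\tfrac12\log\det(I+\lambda M_j)=h^{-r}\Psi(\lambda)+o(L), \tag{A.10}$$
$$\tfrac12\log\det(I+\lambda M_j+\lambda M_{j'})=2h^{-r}\Psi(\lambda)+o(L). \tag{A.11}$$

PROOF. *Step 1: the design event.* For $d\in\{r,r+1\}$, divide $[0,1]^T$ into cells of side $\ell=1/\lceil h_n^{-1}\log n\rceil$. Put $\tau_T=\sum_V|P_n(V)-P(V)|$, so that $\mathbf E\tau_T\le(\ell^{-d}/n)^{1/2}$. By McDiarmid's inequality, $\tau_T\le2(\ell^{-d}/n)^{1/2}$ except with probability $e^{-\ell^{-d}/2}$. Since $\log p=o(\ell^{-d})$, this bound holds for all such $T$ with high probability. The rest of the proof is deterministic on that event.

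Call a cell *bad* if $|P_n(V)/P(V)-1|>1/\log n$. Call it *clean* if no bad cell lies within distance $4t_0h_n$ of it. The bad cells have total probability at most $\tau_T\log n$. So the cells that are not clean have volume and $P_n$-mass at most $\tau_T(\log n)^C$. This is $o(h)$ for $d=r$ and $o(1)$ for $d=r+1$. For $d=r$ there are $o(L)$ bad cells.

Let $x_0$ lie in a clean cell. Let $\phi$ be bounded, supported within distance $3h$ of $x_0$, and of oscillation $o(1)$ on cells. Then
$$\sum_i\phi(X_i)=nf_T(x_0)\int\phi+o(nh^d). \tag{A.12}$$
In particular, if $T=S_j$ and $X_i$ is within distance $h$ of $x_0$,
$$N_i=(1+o(1))\,nf_T(x_0)\int K_{T,h}(X_i,y)\,dy. \tag{A.13}$$
The integrals are over $[0,1]^T$.

*Step 2: proof of* (A.9). Let $T=S_j$. If $X_l$ lies in a clean cell, (A.12) and (A.13) give
$$(W_j^\top v)_l=\int\frac{K_{T,h}(x,X_l)\,a_h(x)}{\int K_{T,h}(x,y)\,dy}\,dx+o(h^{\beta-2}).$$
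Define $v'_l$, for every $l$, as the same integral with $S$ in place of $T$. The two integrals agree when $2h\le X_l(j)\le1-2h$. Call $l$ exceptional if this condition fails or if the cell of $X_l$ is not clean. For all $l$, both $(W_j^\top v)_l$ and $v_l'$ are $O(h^{\beta-2})$, the former by Lemma A.1.

If $\beta=4$, there are $o(n)$ exceptional indices, so the squared error is $o(nh^4)$. If $\beta=3$, both entries vanish unless the $S$-coordinates of $X_l$ lie within $2h$ of the boundary. Since $\tau_T=o(h)$, there are $O(nh)$ such indices, of which $o(nh)$ are exceptional. The squared error is then $o(nh^3)$. This proves (A.9).

*Step 3: one matrix.* Let $\mathcal C$ be the set of clean cells for $T=S_j$ at distance at least $2h$ from the boundary, and let $\Omega$ be their union. By Step 1, for any fixed $\nu$, the points within distance $\nu h$ of $[0,1]^T\setminus\Omega$ can be covered by $o(L)$ cubes of side $z_0h$.

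For $V,V'\in\mathcal C$, with centers $x_V,x_{V'}$, define
$$U_{iV}=\frac{1\{X_i\in V\}}{\sqrt{nP_n(V)}},\qquad H_{VV'}=(\ell/h)^rK_{T,h}(x_V,x_{V'}),\qquad G_j=UHU^\top .$$
The columns of $U$ are orthonormal, and $H$ is symmetric with bounded row sums. So $\|G_j\|\le C$.

Let $X_i,X_l\in\Omega$ with $i\ne l$. The $(i,l)$ entries of $W_j$ and $G_j$ vanish if the distance between the points exceeds $2h$. Otherwise both equal
$$\frac{K_{T,h}(X_i,X_l)+o(1)}{nh^rf_T(X_i)} .$$
There are $O(n^2h^r)$ pairs of the latter kind, so they contribute $o(L)$ to $\|W_j-G_j\|_F^2$. The diagonal contributes $O(n(nh^r)^{-2})=o(L)$. All other entries of $G_j$ are zero. All other nonzero entries of $W_j$ lie in rows with $X_i$ within distance $h$ of the complement of $\Omega$, and these contribute $o(L)$ by Lemma A.1. Hence
$$\|W_j-G_j\|_F^2=o(L). \tag{A.14}$$

Fix an integer $\nu\ge2$. Every entry of $H^\nu$ is $O((\ell/h)^r)$. Suppose $V$ is farther than $\nu h$ from the complement of $\Omega$, as all but a fraction $o(1)$ of the cells are. Then $(h/\ell)^r(H^\nu)_{VV}$ is a Riemann sum for the $\nu$-fold convolution of the product kernel at zero, which equals $\int w^\nu$. Therefore
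$$\operatorname{tr}G_j^\nu=\operatorname{tr}H^\nu=h^{-r}\int w^\nu+o(L). \tag{A.15}$$

*Step 4: two matrices.* For $\nu=1,2$, the entries of $G_j^\nu=UH^\nu U^\top$ are nonnegative and $O(1/(nh^r))$, and its row sums are bounded. An entry vanishes unless the two points are within distance $3h$ in the coordinates $S_j$. Thus
$$\sum_l(G_j^\nu)_{il}(G_{j'}^\nu)_{il}\le C/(nh^r)$$
for every $i$. If $X_i$ lies in a clean cell for $S\cup\{j,j'\}$, the sum has only $O(nh^{r+1})$ nonzero terms and is $O(h/(nh^r))$. This applies to all but $o(n)$ indices. Summing over $i$ gives
$$\operatorname{tr}(G_jG_{j'})=o(L),\qquad\|G_jG_{j'}\|_F^2=\operatorname{tr}(G_j^2G_{j'}^2)=o(L).$$
Consider any product of a fixed number, at least three, of factors $G_j$ and $G_{j'}$ in which both occur. After a cyclic shift it is $G_jG_{j'}$ times a matrix of Frobenius norm $O(\sqrt L)$. So its trace is also $o(L)$.

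*Step 5: the determinants.* Put $g=w^2-2w$. By (A.14), $\|M_j-(G_j^2-2G_j)\|_F=o(\sqrt L)$. All these matrices have bounded operator norm and Frobenius norm $O(\sqrt L)$. So (A.15) and Step 4 give, for each $\nu\ge2$,
$$\operatorname{tr}M_j^\nu=h^{-r}\int g^\nu+o(L),\qquad\operatorname{tr}(M_j+M_{j'})^\nu=2h^{-r}\int g^\nu+o(L).$$
Because $\operatorname{tr}W_j=0$, we also have $\operatorname{tr}M_j=\|W_j\|_F^2=h^{-r}\int w^2+o(L)$.

Since $M_j+I$ is nonnegative definite, the eigenvalues of $M_j$ and $M_j+M_{j'}$ lie in an interval $[-2,C]$. For $\lambda<1/2$, the function $(\log(1+\lambda x)-\lambda x)/x^2$ is continuous there. Approximating it uniformly by polynomials yields
$$\log\det(I+\lambda M_j)=h^{-r}\int\big[\lambda w^2+\log(1+\lambda g)-\lambda g\big]+o(L),$$
and twice this value for $M_j+M_{j'}$. The integral is $2\Psi(\lambda)$. □

**PROOF OF THEOREM 2.** Dividing $Y$ by $\sigma$, we may take $\sigma=1$.

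*Part* (i). By Theorem 1, only the sets $S_j$ have to be excluded. Since $\min_hQ(S,h)=o_p(L)$, it suffices to show that $\min_{j,h}Q(S_j,h)\ge\eta L$ with high probability, for some $\eta>0$. By Lemmas 1 and 2, we can fix $t_0$ so that, with high probability, $Q(S_j,th_n)\ge L$ for all $j$ and all $t\notin[1/t_0,t_0]$.

For the other values of $t$, $Q$ is Lipschitz in $t$ with constant $n^C$ on the event $\|\boldsymbol\varepsilon\|^2\le An$. We may therefore restrict $t$ to a grid of $n^C$ points. Condition on a design satisfying (A.6) and Lemma A.4.

Let $h=th_n$ and $D_{j,t}=\|u_j-v+(I-W_j)\boldsymbol\varepsilon\|^2-\|\boldsymbol\varepsilon\|^2$. Then
$$Q(S_j,h)=D_{j,t}+2\langle u_j,v\rangle-\|v\|^2+2\langle v-v',\boldsymbol\varepsilon\rangle+2\langle v'-W_j^\top v,\boldsymbol\varepsilon\rangle .$$
The vector $v-v'$ has squared norm $O(L)$ and does not depend on $j$. Its term is therefore $O_p(\sqrt{L\log n})$, uniformly on the grid. By (A.9), the last term is uniformly $o_p(\sqrt{L\log(np)})$. With (A.6) we obtain
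$$Q(S_j,th_n)=D_{j,t}+Bt^\beta L+o_p(L), \tag{A.16}$$
uniformly in $j$ and $t$.

For $0<\lambda<1$,
$$\mathbf E[e^{-\lambda D_{j,t}/2}|\mathbf X]=(2\pi)^{-n/2}\int\exp\Big(-\tfrac12\big[\lambda\|u_j-v+(I-W_j)y\|^2+(1-\lambda)\|y\|^2\big]\Big)dy .$$
The bracket is a nonnegative quadratic polynomial with quadratic part $y^\top(I+\lambda M_j)y$. So the expectation is at most $\det(I+\lambda M_j)^{-1/2}$. Take $\lambda=\lambda_*$. Markov's inequality, (A.10) and (2.3) give
$$\begin{aligned}\mathbf P\big(D_{j,t}+Bt^\beta L\le2\eta L\,\big|\,\mathbf X\big)&\le\exp\big(-L[\lambda_*Bt^\beta/2+t^{-r}\Psi(\lambda_*)-\eta+o(1)]\big)\\&\le\exp\big(-L[\kappa-\eta+o(1)]\big).\end{aligned}$$
Choose $\eta\in(0,1)$ with $\limsup(\log p)/L<\kappa-\eta$. A union bound over $j$ and the grid, together with (A.16), completes part (i).

*Part* (ii). We shall find $j$ and $h$ with $Q(S_j,h)<0$. This suffices, since $\min_hQ(S,h)>0$ with high probability by Lemmas 1 and 2. For this purpose we may discard irrelevant covariates, and so we assume $(\log p)/L\to\kappa'\in(\kappa,\infty)$.

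Let $t_*$ attain the minimum in (2.3). Put $h=t_*h_n$ and $\Lambda=-t_*^{-r}\Psi$, a strictly convex function. The first-order condition for $t_*$ and equation (2.2) give
$$\Lambda'(\lambda_*)=Bt_*^\beta/2,\qquad\lambda_*\Lambda'(\lambda_*)-\Lambda(\lambda_*)=\kappa .$$
By Lemma 3 we can therefore choose $\lambda\in(\lambda_*,1/2)$ such that
$$x=\Lambda'(\lambda)>Bt_*^\beta/2,\qquad J=\lambda x-\Lambda(\lambda)<\kappa' .$$

By (A.2) and Lemma A.2, $\max_j\mathbf E\|u_j-v\|^2=o(L)$. By Markov's inequality, with high probability there is a set $\mathcal J$ of at least $(p-s)/2$ indices, determined by the design, on which $\|u_j-v\|^2=o(L)$ uniformly. Condition on a design with this property that also satisfies (A.6) and Lemma A.4. All probabilities below are conditional.

For $j\in\mathcal J$, (A.9) gives $\|(I-W_j)^\top u_j-(v-v')\|^2=o(L)$. So the linear term in (2.1) is uniformly $o_p(L)$. With $\xi_j=-\boldsymbol\varepsilon^\top M_j\boldsymbol\varepsilon/2$, we get
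$$Q(S_j,h)=Bt_*^\beta L-2\xi_j+o_p(L), \tag{A.17}$$
uniformly on $\mathcal J$.

By (A.10), $L^{-1}\log\mathbf Ee^{\mu\xi_j}\to\Lambda(\mu)$ for $0<\mu<1/2$, uniformly in $j$. Take $\mu\in(\lambda,1/2)$ and tilt the law of $\boldsymbol\varepsilon$ by $e^{\mu\xi_j}$. Under the tilted law, Chernoff's bound shows that $\xi_j/L\to\Lambda'(\mu)>x$ in probability. Changing the measure back gives
$$\mathbf P(\xi_j\ge xL)\ge\exp\big(-L[\mu\Lambda'(\mu)-\Lambda(\mu)+o(1)]\big).$$
Letting $\mu\downarrow\lambda$, we obtain $\mathbf P(\xi_j\ge xL)\ge e^{-JL-o(L)}$. For $j\ne j'$, (A.11) gives
$$\mathbf P(\xi_j\ge xL,\ \xi_{j'}\ge xL)\le e^{-2\lambda xL}\det(I+\lambda M_j+\lambda M_{j'})^{-1/2}=e^{-2JL+o(L)} .$$
This is the step that needs $\lambda<1/2$.

Let $Z$ be the number of $j\in\mathcal J$ with $\xi_j\ge xL$. Since $J<\kappa'$, we have $\mathbf EZ\to\infty$ and $\mathbf EZ^2\le e^{o(L)}(\mathbf EZ)^2$. Hence $\mathbf P(Z>0)\ge e^{-o(L)}$. In other words, the closed set
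$$\mathcal E=\Big\{y\in\mathbb R^n:\ \max_{j\in\mathcal J}(-y^\top M_jy/2)\ge xL\Big\}$$
has standard normal measure at least $e^{-o(L)}$.

We strengthen this bound by concentration, following an idea of Frieze [8]. The distance to $\mathcal E$ is a 1-Lipschitz function, so
$$\mathbf P(\boldsymbol\varepsilon\in\mathcal E)\le\exp\big(-[\mathbf E\operatorname{dist}(\boldsymbol\varepsilon,\mathcal E)]^2/2\big).$$
Thus a nearest point $y\in\mathcal E$ satisfies $\|y-\boldsymbol\varepsilon\|=o_p(\sqrt L)$. Concentration and Lemma A.1 also give
$$\max_j\|M_j\boldsymbol\varepsilon\|\le\max_j\|M_j\|_F+O_p(\sqrt{\log p})=O_p(\sqrt L).$$
Consequently
$$\max_j|y^\top M_jy-\boldsymbol\varepsilon^\top M_j\boldsymbol\varepsilon|\le2\|y-\boldsymbol\varepsilon\|\max_j\|M_j\boldsymbol\varepsilon\|+C\|y-\boldsymbol\varepsilon\|^2=o_p(L).$$
It follows that $\max_{j\in\mathcal J}\xi_j\ge xL-o_p(L)$. By (A.17),
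$$\min_{j\in\mathcal J}Q(S_j,h)\le(Bt_*^\beta-2x+o_p(1))L,$$
which is negative with high probability. □
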